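# ON APPROXIMATION BY UNDAMPED EXPONENTIALS BELOW THE NYQUIST COUNT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many undamped exponentials, with complex weights of modulus at most $W\ge1$, are needed to reproduce $N+1$ samples of a sum of $m$ arbitrary complex exponentials. For samples bounded by one and accuracy $\epsilon\le N^{-3}$, the worst-case number is, within absolute constant factors,
$$N\,\frac{\log(1/\epsilon)}{\log(W/\epsilon)}+\min\Big\{N,\sqrt{Nm\log(1/\epsilon)}\Big\}.$$
If the second term is of smaller order than the first and $\log(1/\epsilon)/\log N\to\infty$, the first term is asymptotically exact. We prove corresponding high-accuracy results for $J_0(x)$ and $\sin x/x$ on a one-sided interval $[0,b]$. For example, if $\log b\ll\log(1/\epsilon)\ll b$ and weights up to $1/\epsilon$ are allowed, the least number of real frequencies is asymptotically half of the Nyquist count $b/\pi$.

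## 1. Introduction

Exponential sums with complex nodes and weights are often much shorter than Fourier expansions. Beylkin and Monzón [4] gave algorithms for constructing such sums. They contrasted them with their earlier quadratures [3], which have nodes on the unit circle and positive weights, and whose length is governed by the Nyquist criterion. The passage from [3] to [4] removes two restrictions at once, one on the nodes and one on the weights. We ask how much of the saving remains if the weights are complex but the nodes stay on the unit circle. We call such sums *undamped*.

Two examples show the form of the answer. The impulse $(1,0,\dots,0)$ of length $N+1$ is a single exponential with node $0$, while its discrete Fourier expansion has $N+1$ terms. Suppose that $\log N\ll\log(1/\epsilon)\ll N$, where $\ll$ means "of smaller order than". We will see that an undamped approximation with accuracy $\epsilon$ and weights bounded by one needs asymptotically $N$ terms. With weights up to $\epsilon^{-1}$ the least number is asymptotically $N/2$, and with weights up to $\epsilon^{-9}$ it is $N/10$.

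Our second example is the main example of [4], the Bessel function on $[0,b]$. With complex exponents, $O(\log^2(b/\epsilon))$ terms suffice (see [8] for proofs of such bounds). Let us require instead that
$$\Big|J_0(x)-\sum_{j=1}^Mw_je^{i\xi_jx}\Big|\le\epsilon\quad(0\le x\le b),\qquad \xi_j\in\mathbb R,\quad |w_j|\le W.\tag{1.1}$$
If $\log b\ll\log(1/\epsilon)\ll b$ and $W\ge1$ is a fixed power of $1/\epsilon$, the least possible $M$ satisfies
$$M\sim\frac b\pi\cdot\frac{\log(1/\epsilon)}{\log(W/\epsilon)}.\tag{1.2}$$
With no bound on the weights, it has order $\sqrt{b\log(1/\epsilon)}$.

These examples lead to the following problem. An *$M$-term sum* is a sequence
$$g_k=\sum_{j=1}^Mw_j\gamma_j^k,\qquad 0\le k\le N,$$
with complex weights $w_j$ and complex nodes $\gamma_j$, where $0^0=1$. We write $\|g\|=\max_k|g_k|$. Let $U=U(N,m,\epsilon,W)$ be the least $M$ with the following property: for every $m$-term sum $h$ with $\|h\|\le1$, there is an $M$-term sum $g$ with
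$$|\gamma_j|=1,\qquad |w_j|\le W,\qquad \|h-g\|\le\epsilon.$$
Nothing is assumed about the location or separation of the nodes of $h$, or about the size of its weights. Throughout the paper,
$$\lambda=\log\frac1\epsilon,\qquad \rho=\frac{\log(1/\epsilon)}{\log(W/\epsilon)},\tag{1.3}$$
with $\rho=0$ if $W=\infty$. For $\epsilon\le N^{-3}$ we find the order of $U$, uniformly in all four parameters. We also find its asymptotic value when $\lambda/\log N\to\infty$ and the bound on the weights is the dominant constraint.

The case of one exponential with unrestricted weights should be regarded as essentially known. For $1\le\lambda\le b$, the degree needed to approximate $e^{-x}$ on $[0,b]$ by a polynomial has order $\sqrt{b\lambda}$; see Sachdeva and Vishnoi [12] and Aggarwal and Alman [1]. Since polynomials are limits of undamped sums, this gives an upper bound. In the other direction, Halász's construction in Turán's power sum theory bounds $\max_{1\le k\le N}|g_k|/|g_0|$ from below by $\exp(-CM^2/N)$, up to a power of $N$, when $M\le N$ and all $|\gamma_j|\ge1$; see [14] and [10, Ch. 5]. Related endpoint and extrapolation inequalities appear in [6, 16]. It is also familiar from superoscillations [7] that a Nyquist limit can be exceeded at an exponential cost in amplitude.

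To our knowledge, the dependence on $m$, the exact exchange between the number of terms and the size of the weights, and the matching bounds for (1.1) are new. Among our tools are Carleman's formula [2] and a trace argument of the kind used by Landau [9]. The use of exceptional sets for rational functions was suggested by Nazarov's work on Turán's lemma [11].

Section 2 collects the tools, and Section 3 states the main theorems. We construct the approximations in Section 4 and prove the lower bounds in Section 5. Section 6 treats $J_0$, the sinc function and the Dirichlet kernel. An estimate for rational functions is proved in the appendix.

## 2. Preliminary Considerations: Localization and Discretization

The letters $c,C$ denote positive constants, absolute unless stated otherwise, and $C_\delta$ may depend on $\delta$. We write $X\asymp Y$ if $cY\le X\le CY$. For a polynomial $p=\sum p_kz^k$, the norms $\|p\|_1$ and $\|p\|_2$ are those of its coefficient vector. If $\deg p\le N$, we set $\langle h,p\rangle=\sum h_kp_k$. For an exponential sum $h$ this equals $\sum w_jp(\gamma_j)$, so it depends only on the values of $p$ at the nodes.

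For a complex measure $\nu$ on the closed upper half-plane, $\|\nu\|$ is its total variation and
$$\hat\nu(x)=\int e^{i\zeta x}\,d\nu(\zeta),\qquad x\ge0.$$
The harmonic measure of $G\subset\mathbb R$ at a point $\zeta$ of the upper half-plane is $\omega(\zeta,G)=\int_GP_\zeta(\xi)\,d\xi$, where $P_\zeta$ is the Poisson kernel.

**2.1. Polynomials adapted to a set of nodes.** Let $Z\subset\mathbb C$ have at most $K$ points, and let $n\ge1$. Among polynomials of degree less than $n$, let $V$ be the orthogonal complement of those that vanish on $Z$. Define
$$D_\theta(z)=\frac1n\sum_{k=0}^{n-1}e^{-ik\theta}z^k.$$
Let $Q_\theta$ be the orthogonal projection of $D_\theta$ on $V$, and put $\kappa(\theta)=n\|Q_\theta\|_2^2$.

**Lemma 2.1.** *We have $Q_\theta=D_\theta$ on $Z$, and*
$$Q_\theta(e^{i\theta})=\kappa(\theta),\quad \|Q_\theta\|_1\le\sqrt{\kappa(\theta)},\quad \|D_\theta-Q_\theta\|_1\le1,\quad \int_{-\pi}^{\pi}\kappa\le\frac{2\pi K}n.$$
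*The set $\{\kappa>1/4\}$ can be covered by $CK$ arcs of length $1/n$.*

*Proof.* The polynomial $nD_\theta$ is the reproducing kernel at $e^{i\theta}$, and $\|D_\theta\|_2=n^{-1/2}$. Together with $\|p\|_1\le\sqrt n\|p\|_2$, this gives the first three displayed relations. If $\phi_r$ is an orthonormal basis of $V$, then $\kappa(\theta)=n^{-1}\sum_r|\phi_r(e^{i\theta})|^2$. Since $\dim V\le K$, the integral bound follows.

The function $\sqrt\kappa$ has Lipschitz constant at most $n$, because $\|D_\theta-D_{\theta'}\|_2\le\sqrt n\,|\theta-\theta'|$. Take a maximal $1/(2n)$-separated subset of $\{\kappa>1/4\}$. The open arcs of radius $1/(4n)$ about its points are disjoint, and $\kappa\ge1/16$ on them. The subset therefore has at most $64\pi K$ points. □

**2.2. Discretization of Fourier integrals.** The next lemma is a standard windowing argument.

**Lemma 2.2.** *Let $G$ be a union of $q$ bounded intervals, and let $b>0$, $\Lambda\ge2$, $0<\delta\le1$. There is a set $\Xi\subset\mathbb R$ with*
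$$\#\Xi\le(1+\delta)\frac{b|G|}{2\pi}+\frac{Cq\Lambda}\delta\tag{2.1}$$
*and the following property. For every measure $\mu$ on $G$, the function $\hat\mu$ is within $\|\mu\|e^{-\Lambda}$ on $[0,b]$ of a sum with frequencies in $\Xi$ and weights bounded by $\|\mu\|$.*

*Proof.* Put $X=(1+\delta)b$, $k=\lceil\Lambda\rceil$ and $a=\delta b/(2k)$. Let $\chi$ be the indicator of $[-\delta b/2,b+\delta b/2]$, convolved $k$ times with the uniform probability density on $[-a,a]$. Then $\chi=1$ on $[0,b]$ and $\chi=0$ outside $(-\delta b,b+\delta b)$. Hence the $X$-periodization of $\chi(x)e^{i\xi x}$ equals $e^{i\xi x}$ on $[0,b]$. Its Fourier coefficient at the frequency $\xi+t\in(2\pi/X)\mathbb Z$ has modulus at most
$$\min\Big\{1,\ \frac2{X|t|}(a|t|)^{-k}\Big\}.$$
Let $\Xi$ consist of the points of $(2\pi/X)\mathbb Z$ within $e/a$ of $G$. This set satisfies (2.1). For $\xi\in G$, comparison with an integral bounds the sum of the moduli of the omitted coefficients by
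$$2\Big(\frac{2a}{eX}+\frac1{\pi k}\Big)e^{-k}\le e^{-\Lambda}.$$
Now integrate in $\xi$ against $\mu$. □

**2.3. Carleman's formula.** A damped exponential can be synthesized, approximately, from the frequencies in any set that has enough harmonic measure at its exponent.

**Proposition 2.3.** *Let $G,b,\Lambda,\delta,\Xi$ be as in Lemma 2.2. Suppose that $\nu$ is carried by points $\zeta$ with $\operatorname{Im}\zeta>0$ and $\omega(\zeta,G)\ge\alpha$. Then $\hat\nu$ is within $2\|\nu\|e^{-\alpha\Lambda}$ on $[0,b]$ of a sum with frequencies in $\Xi$ and weights bounded by $\|\nu\|e^{(1-\alpha)\Lambda}$.*

*Proof.* Let $\Phi$ be analytic in the upper half-plane with $|\Phi(\zeta)|=e^{\Lambda\omega(\zeta,G)}$. For $x\ge0$, the function $e^{i\zeta x}\Phi(\zeta)$ is bounded, so it is the Poisson integral of its boundary values. Thus
$$\hat\nu(x)=\int_{\mathbb R}e^{i\xi x}\varphi(\xi)\,d\xi,\qquad \varphi(\xi)=\Phi(\xi)\int\frac{P_\zeta(\xi)}{\Phi(\zeta)}\,d\nu(\zeta).$$
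Almost everywhere, $|\Phi|=1$ off $G$ and $|\Phi|=e^\Lambda$ on $G$. It follows that
$$\int_{\mathbb R\setminus G}|\varphi|\le\|\nu\|e^{-\alpha\Lambda},\qquad \int_G|\varphi|\le\|\nu\|e^{(1-\alpha)\Lambda}.$$
Discard the first part and apply Lemma 2.2 to the second. □

**Lemma 2.4.** *Let $I$ be a bounded interval, $\eta>0$, $0<\delta\le1/10$ and $0<\alpha\le1-3\delta$. There is a union $G$ of at most $C_\delta(1+|I|/\eta)$ intervals such that*
$$|G|=\frac{\alpha}{1-3\delta}\Big(|I|+\frac{2\eta}\delta\Big)$$
*and $\omega(\zeta,G)\ge\alpha$ on the rectangle $\operatorname{Re}\zeta\in I$, $\eta\le\operatorname{Im}\zeta\le3\eta$.*

*Proof.* Extend $I$ by $\eta/\delta$ on each side. The resulting interval has harmonic measure at least $1-2\delta$ on the rectangle. Cut it into as few equal parts of length at most $\delta\eta$ as possible. Keep a subinterval of relative length $\alpha/(1-3\delta)$ in each part. Since $|\partial_\xi\log P_\zeta(\xi)|\le1/\eta$, the retained set has harmonic measure at least $\alpha e^{-\delta}(1-2\delta)/(1-3\delta)\ge\alpha$. □

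For a measure on such a rectangle, Proposition 2.3 therefore uses at most
$$(1+6\delta)\frac{\alpha b}{2\pi}\Big(|I|+\frac{2\eta}\delta\Big)+C_\delta\Big(1+\frac{|I|}\eta\Big)\Lambda\tag{2.2}$$
frequencies, and they do not depend on the measure. The *reflection* $g(x)\mapsto\overline{g(b-x)}$ preserves the frequencies of an undamped sum and the moduli of its weights. The same frequencies can thus serve both ends of the interval.

## 3. Theorems on the Number of Undamped Terms

Our first theorem gives the order of $U$, and the second gives its asymptotic value. The notation is that of (1.3).

**Theorem 3.1.** *For $N\ge2$, $m\ge1$, $0<\epsilon\le N^{-3}$ and $1\le W\le\infty$,*
$$U(N,m,\epsilon,W)\asymp\rho N+\min\{N,\sqrt{Nm\lambda}\}.$$

**Theorem 3.2.** *If these parameters vary so that $\lambda/\log N\to\infty$ and $\sqrt{Nm\lambda}=o(\rho N)$, then*
$$U(N,m,\epsilon,W)\sim\rho N.$$

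**Remark 3.3.** Theorem 3.2 says that $U\log(W/\epsilon)\sim N\log(1/\epsilon)$. The right side measures the digits needed to record the samples to accuracy $\epsilon$. The left side measures those needed to record $U$ weights of size $W$ to the same accuracy. The number of terms decreases in exact proportion to the increase in word length. By Theorem 3.1, the decrease stops at the order of the geometric mean of $N$ and $m\lambda$, when $m\lambda\le N$.

**Remark 3.4.** Both theorems remain true if the approximating nodes may lie anywhere in $|\gamma|\ge1$, since Proposition 3.7 allows this. By reversing the samples, they also hold for nodes in $0<|\gamma|\le1$. In the worst case, freeing the nodes on only one side of the circle gains at most a constant factor.

**Remark 3.5.** Some restriction on $\epsilon$ is necessary. For $|\gamma|<1$, the numbers $\gamma^k$ are the moments of a probability measure on the circle. Random sampling from that measure and Hoeffding's inequality give $U(N,1,\epsilon,1)=O(\epsilon^{-2}\log N)$. We have not tried to optimize the exponent $3$.

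The theorems follow from two propositions, proved in Sections 4 and 5.

**Proposition 3.6.** *Under the assumptions of Theorem 3.1, let $L=\lceil\lambda+4\log N\rceil$. For $0<\delta\le1/10$,*
$$U\le(1+C\delta)\frac{NL}{\log(W/\epsilon)}+C_\delta\sqrt{NmL}.$$

**Proposition 3.7.** *Let $N\ge2$ and $W\ge1$, and let $g$ be an $M$-term sum with $|\gamma_j|\ge1$ and $|w_j|\le W$. Suppose that $\lambda_0=\log\big(1/(3N^2\epsilon)\big)$ is positive.*

1. *If $\|h-g\|\le\epsilon$ for $h_k=a^k$, where $0\le a\le1/2$, then*
$$M+1\ge\frac{1-a}{1+a}\cdot\frac{N\lambda_0}{\log(W/\epsilon)+C}.$$
2. *If $\|h-g\|\le\epsilon$ for $h_k=\frac1m\sum_{\zeta^m=1/2}\zeta^k$, then*
$$M+m\ge c\min\{N,\sqrt{Nm\lambda_0}\}.$$

*Proof of Theorems 3.1 and 3.2.* The discrete Fourier expansion of $h$ has weights bounded by one, so $1\le U\le N+1$. We may therefore assume that $N$ is large. Then $L\asymp\lambda_0\asymp\lambda$, and Proposition 3.6 gives the upper bound in Theorem 3.1.

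Part 1 of Proposition 3.7, with $a=1/N$, gives $2U\ge U+1\ge c\rho N$. Since $U$ is nondecreasing in $m$, we may apply Part 2 with $m'=\min\{m,\lceil N/\lambda\rceil\}$. We obtain $U+m'\ge cY$, where
$$Y=\min\{N,\sqrt{Nm'\lambda}\}=\min\{N,\sqrt{Nm\lambda}\}.$$
As $m'/N\le1/\lambda+1/N$, the ratio $m'/Y$ tends to zero uniformly as $N\to\infty$. This proves Theorem 3.1.

In Theorem 3.2 we have $L\sim\lambda_0\sim\lambda$ and $\rho N\to\infty$. Part 1, again with $a=1/N$, gives $\liminf U/(\rho N)\ge1$. Proposition 3.6 gives $\limsup U/(\rho N)\le1+C\delta$ for every $\delta$. □

## 4. Construction of Undamped Approximations

**4.1. The local spectrum of an exponential sum.** Away from the ends of the interval, an $m$-term sum has its spectrum in $O(m)$ short intervals, whatever its nodes and weights.

**Lemma 4.1.** *Let $h$ be an $m$-term sum with $\|h\|\le1$, and let $n,L$ be positive integers with $Ln\le N$. There is a measure $\mu_n$ with $\|\mu_n\|\le2N$, carried by at most $Cm$ real intervals of length $1/n$, such that*
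$$|h_k-\hat\mu_n(k)|\le3N^24^{-L}\qquad\text{for }Ln\le k\le N-Ln.$$

*Proof.* Apply Lemma 2.1 to the nodes of $h$, and let $S=\{\kappa>1/4\}$. Put
$$H(\xi)=\sum_{k=0}^Nh_ke^{-ik\xi},\qquad \phi(\xi)=|D_0(e^{i\xi})|^{2L}.$$
The polynomial $D_0^L$ has at most $Ln$ coefficients, and their sum is one. Hence the mean value $a$ of $\phi$ is at least $1/(Ln)\ge1/N$.

For $\theta\notin S$ and $k$ in the stated range,
$$\Big|\frac1{2\pi}\int_{-\pi}^\pi e^{ik\xi}\phi(\xi-\theta)H(\xi)\,d\xi\Big|
=\big|\langle h,z^{k-L(n-1)}D_\theta^{2L}\rangle\big|
=\big|\langle h,z^{k-L(n-1)}Q_\theta^{2L}\rangle\big|\le4^{-L}.$$
Here both polynomials have degree at most $N$, they agree at the nodes, and $\|Q_\theta\|_1\le1/2$.

Let $\psi(\xi)=(2\pi a)^{-1}\int_S\phi(\xi-\theta)\,d\theta$, so that $0\le\psi\le1$. Integration over $\theta\notin S$ gives
$$\Big|h_k-\frac1{2\pi}\int_{-\pi}^\pi e^{ik\xi}\psi(\xi)H(\xi)\,d\xi\Big|\le N4^{-L}.$$
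Since $|D_0(e^{i\xi})|\le\pi/(n|\xi|)$ for $|\xi|\le\pi$, we have $\psi\le N4^{-L}$ outside the $2\pi/n$-neighborhood of $S$ on the circle. Also $|H|\le2N$. We take $\mu_n$ to be the restriction of $\psi H\,d\xi/(2\pi)$ to that neighborhood. □

**4.2. Proof of Proposition 3.6.** Put
$$\Lambda=\min\{\log(W/\epsilon),\sqrt{NL/m}\},\qquad \alpha=(1+\delta)L/\Lambda,\qquad n_0=\lceil m/\delta\rceil.$$
It suffices to construct an approximation with at most
$$(1+C\delta)NL/\Lambda+C_\delta\sqrt{NmL}\tag{4.1}$$
terms. In view of $U\le N+1$, we may assume that $N$ is large, that $\alpha\le1-3\delta$, and that $100Ln_0\le N$. In particular, $\Lambda\ge L$.

Let $n_j=2^jn_0$ and $u_j=\hat\mu_{n_j}$. If $\Lambda<10L$, set $J=0$. Otherwise let $J$ be the largest integer with $100Ln_J\le N$. We write
$$h=(h-u_0)+\sum_{j=1}^J(u_{j-1}-u_j)+u_J.$$
We will approximate each of these $J+2\le N$ pieces with error at most $CN^2e^{-L}$ and weights at most $CN^2e^{\Lambda-L}$. This is enough, because $CN^3e^{-L}\le\epsilon$ and $e^\Lambda\le W/\epsilon$.

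*(1) The first piece.* The sequence $v=h-u_0$ is bounded by $3N$. With $T=Ln_0$, it is at most $3N^2e^{-L}$ for $T\le k\le N-T$, and we discard that part. Put $\eta=\delta^2/n_0$ and $V(\zeta)=\sum_{0\le r<T}v_re^{-i\zeta r}$. Then
$$v_k\mathbf 1_{k<T}=\frac1{2\pi}\int_{-\pi}^\pi e^{i(\xi+i\eta)k}V(\xi+i\eta)\,d\xi.$$
This is the transform of a measure of norm at most $3N^2e^{\delta L}$ on $[-\pi,\pi]+i\eta$. Proposition 2.3 and Lemma 2.4, with $b=N$, give the required error and weights. By (2.2), the number of terms is at most
$$(1+C\delta)NL/\Lambda+C_\delta m\Lambda,$$
and $m\Lambda\le\sqrt{NmL}$. By reflection, the part of $v$ with $k>N-T$ is approximated with the same frequencies.

*(2) The intermediate pieces.* Let $v=u_{j-1}-u_j$ and $n=n_j$. Then $v$ is the transform of a measure of norm at most $4N$ on $Cm$ intervals of length $1/n$. Moreover, $|v(k)|\le6N^2e^{-L}$ for $Ln\le k\le N-Ln$. We use the cutoff
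$$\chi(x)=e^{-x/n}\sum_{r=0}^{8L-1}\frac{(x/n)^r}{r!}
=\frac1{2\pi i}\oint_{|t|=1/2}\frac{e^{-(1-t)x/n}}{t^{8L}(1-t)}\,dt.\tag{4.2}$$
It takes values in $[0,1]$ for $x\ge0$, and
$$1-\chi(x)\le\frac{L^{8L}}{(8L)!}\le e^{-L}\quad(x\le Ln),\qquad
\chi(x)\le2^{8L}e^{-x/(2n)}\le e^{-L}\quad(x\ge16Ln).$$
At every sample, therefore, $v(k)$ is within $CN^2e^{-L}$ of $\chi(k)v(k)+\chi(N-k)v(k)$. By reflection it suffices to treat $\chi v$.

By (4.2), $\chi v$ is the transform of a measure of norm at most $4N2^{8L}$. This measure is carried by $Cm$ rectangles of the form in Lemma 2.4, with $\eta=1/(2n)$ and $|I|=2/n$. Split it among the rectangles. On each, use Proposition 2.3 with $1/10$ in place of $\delta$ and with
$$\Lambda_j=\min\{\Lambda,\sqrt{NL/n_j}\}\ge10L,\qquad \alpha_j=7L/\Lambda_j\le7/10.$$
Since $2^{8L}e^{-7L}\le e^{-L}$, the error and weights are as required. By (2.2), all the intermediate pieces together use at most
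$$Cm\sum_{j=1}^J\Big(\frac{NL}{n_j\Lambda}+\sqrt{\frac{NL}{n_j}}\Big)\le C\delta\frac{NL}\Lambda+C\sqrt{NmL}$$
terms.

*(3) The last piece.* Apply Lemma 2.2 to $u_J$, with $L$ in place of $\Lambda$ and $1$ in place of $\delta$. The error is at most $2Ne^{-L}$, the weights are at most $2N$, and there are at most $C(Nm/n_J+mL)$ terms. If $\Lambda<10L$, then $Nm/n_J\le10\delta NL/\Lambda$. Otherwise $Nm/n_J\le200mL$. In both cases $mL\le\sqrt{NmL}$.

Adding the three counts gives (4.1). □

## 5. Lower Bounds for the Number of Terms

We first show that a small error forces its generating function to be small on most of the unit circle $\mathbb T$. The measure $\nu$ and the parameter $T$ in the next lemma are needed only in Section 6.

**Lemma 5.1.** *Let $h_k=\int t^k\,d\nu(t)$, where $\nu$ is a complex measure on the closed unit disk. Let $g$ be a $K$-term sum with $\|h-g\|\le\epsilon$, and put*
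$$R(z)=\int\frac{d\nu(t)}{z-t}-\sum_j\frac{w_j}{z-\gamma_j}.$$
*For each integer $0\le T<N$ there is a set $G\subset\mathbb T$ of length at most $2\pi K/(N-T)$ such that, for $z\in\mathbb T\setminus(G\cup\operatorname{supp}\nu)$,*
$$|R(z)|\le2N^2\epsilon+2N\int\Big|\frac{z+t}2\Big|^T\frac{d|\nu|(t)}{|z-t|}.$$

*Proof.* Apply Lemma 2.1 to the nodes of $g$ with $n=N+1-T$. The set $G=\{e^{i\theta}:\kappa(\theta)>1-1/n\}$ has length at most $2\pi K/(n-1)$. For $z=e^{i\theta}\notin G$, let
$$p(t)=(D_\theta(t)-Q_\theta(t))\Big(\frac{z+t}{2z}\Big)^T,\qquad s(t)=\frac{p(z)-p(t)}{z-t}.$$
The polynomial $p$ has degree at most $N$ and vanishes at the nodes. It satisfies $\|p\|_1\le1$ and $p(z)=1-\kappa(\theta)\ge1/(2N)$. In particular, $z$ is not a node. The coefficients of $s$ are bounded by one, so $\|s\|_1\le N$. The conclusion follows from
$$\langle h-g,s\rangle=p(z)R(z)-\int\frac{p(t)}{z-t}\,d\nu(t).\qquad\square$$

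When the weights are unrestricted, only the degree of $R$ limits its size on $G$. We use the following estimate, proved in the appendix. In it, $|x-y|$ denotes distance on $\mathbb R/2\pi\mathbb Z$.

**Lemma 5.2.** *Let $R$ be a nonzero rational function of degree at most $K$, where $K\ge1$. Suppose that $\{x:|R(e^{ix})|>1\}$ has measure at most $\beta$, where $0<\beta\le1/72$. Then there is a point $y$ such that*
$$\int_{-\pi}^\pi\frac{\log^+|R(e^{ix})|}{|x-y|^2}\,dx\le CK\beta.$$

*Proof of Proposition 3.7.* In both parts $h_k=\frac1m\sum_{\zeta^m=a}\zeta^k$, with $m=1$ in Part 1 and $a=1/2$ in Part 2. Put $K=M+m$. We may assume that $K\le N$.

Apply Lemma 5.1 to the $K$-term sum $g-h$, with $\nu=0$ and $T=0$. It shows that
$$R(z)=\frac{z^{m-1}}{z^m-a}-\sum_{j=1}^M\frac{w_j}{z-\gamma_j}$$
is bounded by $2N^2\epsilon$ on the circle, outside a set $G$ of length $\beta=2\pi K/N$. (Enlarge $G$ if necessary.) Thus
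$$u(x)=\log^+\frac{|R(e^{ix})|}{2N^2\epsilon}$$
vanishes off $G$.

Let $B(z)=(z^m-a)/(1-az^m)$. The rational function $RB$ has no poles in the open disk, and $|RB|=|R|$ on the circle. At each node $\zeta$ of $h$, it has modulus $|\zeta|^{m-1}/(1-a^2)\ge2/3$. The Poisson–Jensen inequality gives
$$\lambda_0\le\frac1{2\pi}\int_{-\pi}^\pi\frac{1-|\zeta|^2}{|e^{ix}-\zeta|^2}\,u(x)\,dx\qquad(\zeta^m=a).\tag{5.1}$$

*Part 1.* The integral of $|e^{ix}-\gamma|^{-1/2}$ is bounded uniformly in $\gamma\in\mathbb C$. Hence $\int|R|^{1/2}\le CK\sqrt W$. By concavity of the logarithm,
$$\frac1\beta\int_Gu\le2\log\Big(1+\frac{CK\sqrt W}{\beta N\sqrt\epsilon}\Big)\le\log(W/\epsilon)+C.$$
The kernel in (5.1) is at most $(1+a)/(1-a)$, and Part 1 follows.

*Part 2.* If $\beta>1/72$, then $K\ge cN$. Otherwise apply Lemma 5.2 to $R/(2N^2\epsilon)$, and choose the node $\zeta$ of $h$ nearest to $e^{iy}$. We have
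$$\frac1{2m}\le1-|\zeta|\le\frac1m,\qquad |e^{iy}-\zeta|\le\frac{1+\pi}m.$$
It follows that $|x-y|\le C|e^{ix}-\zeta|$ for all $x$. The kernel in (5.1) is therefore at most $C/(m|x-y|^2)$, and
$$\lambda_0\le\frac{CK\beta}m\le\frac{CK^2}{Nm}.\qquad\square$$

## 6. Examples

Let $f$ be either $J_0(x)$ or $\sin x/x$. Then
$$f(x)=\int_{-1}^1e^{i\xi x}\sigma(\xi)\,d\xi,\qquad \sigma(\xi)=\frac1{\pi\sqrt{1-\xi^2}}\quad\text{or}\quad\sigma(\xi)=\frac12.\tag{6.1}$$
In both cases $\sigma$ is a probability density. It extends analytically to the upper half-plane, where it has positive real part. Let $U_f(b,\epsilon,W)$ be the least $M$ in (1.1), with $f$ in place of $J_0$.

**Theorem 6.1.** *There is an absolute constant $A$ such that, for $b\ge2$, $e^{-b}\le\epsilon\le b^{-A}$ and $1\le W\le\infty$,*
$$U_f(b,\epsilon,W)\asymp\rho b+\sqrt{b\lambda}.$$
*If $\lambda/\log b\to\infty$ and $\sqrt{b\lambda}=o(\rho b)$, then $U_f\sim\rho b/\pi$. The lower bounds also hold for complex frequencies with $\operatorname{Im}\xi_j\le0$, provided that each term is bounded by $W$ on $[0,b]$.*

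**Remark 6.2.** For $f(x)=\sin x/x$, the one-sided interval and the complex weights are both essential. Suppose that an exponential sum $g$ approximates $f$ on $[-b,b]$, and that $\epsilon(1+b/\pi)<1$. The matrix $g(\pi(j-k))$, $0\le j,k\le b/\pi$, differs from the identity by less than one in norm. It is invertible, so $g$ has more than $b/\pi$ terms. With real weights and frequencies, an approximation on $[0,b]$ extends to $[-b,b]$, because $g(-x)=\overline{g(x)}$.

We prove Theorem 6.1 in the next three subsections.

**6.1. The upper bound.** Fix $0<\delta\le1/10$ and put $\eta=\delta^2$. Deform the contour in (6.1) to the broken line through $-1$, $-1+i\eta$, $1+i\eta$, $1$. This gives $f=\hat\nu$ with $\|\nu\|\le C_0$, an absolute constant. Set
$$\Lambda=\min\{\log(W/\epsilon),\sqrt{b\lambda}\},\qquad \alpha=\frac{\lambda+\log(2C_0)}\Lambda.$$

Suppose first that $\alpha\le1-3\delta$. Take the set that Lemma 2.4 provides for the horizontal side. Add two intervals, centered at $\pm1$, of half-length $\eta\tan(\pi\alpha/2)\le\alpha\delta$. They give harmonic measure at least $\alpha$ on the vertical sides. The resulting set has at most $C_\delta$ intervals and measure at most $2\alpha(1+C\delta)$. Proposition 2.3 gives error at most $\epsilon$, weights at most $W$, and
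$$U_f\le(1+C\delta)\frac{\alpha b}\pi+C_\delta\sqrt{b\lambda}.\tag{6.2}$$

If $\alpha>1-3\delta$, apply Lemma 2.2 directly to (6.1), with $\lambda$ in place of $\Lambda$. This also gives (6.2). Both upper bounds in the theorem follow.

**6.2. The order of the lower bound.** We use the theorems of Walsh and Bernstein in the following form [15, Ch. IV]. If $F$ is analytic near a smooth Jordan arc, there are polynomials $p_d$ of degree at most $d$ such that
$$|F-p_d|\le Ce^{-cd}\ \text{ on the arc},\qquad \|p_d\|_1\le Ce^{Cd}.\tag{6.3}$$
The constants depend only on $F$ and the arc.

Let $\Gamma$ be the upper unit semicircle, oriented from $-1$ to $1$. Apply (6.3) to $F(z)=1/(z-1/2)$ on the images of $[-1,1]$ and of $\Gamma$ under $z=e^{i\xi}$. Let $p$ be the first polynomial minus the second, divided by $4\pi\sigma(i\log2)$. In (6.1), integrate the first polynomial along $[-1,1]$ and the second along $\Gamma$. The residue at $\xi=i\log2$ gives
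$$\sum_{r=0}^dp_rf(k+r)=2^{-k}+O(e^{-cd}),\qquad\text{uniformly for }k\ge0.$$

Now let $g$ approximate $f$ with $M$ terms. Choose $d=\lfloor c_1\lambda\rfloor\le b/2$, with $c_1$ small, and put $N=\lfloor b/2\rfloor$. The sequence $\sum_rp_rg(k+r)$, $0\le k\le N$, is an $M$-term sum with nodes of modulus at least one. If $A$ is large, its weights are at most $W/\epsilon$. Its distance from $2^{-k}$ is at most
$$Ce^{-cd}+Ce^{Cd}\epsilon\le\epsilon^{c_2}\le N^{-3},$$
where $c_2\in(0,1)$ is absolute. Both parts of Proposition 3.7 apply, with $a=1/2$ and $m=1$. They give $M\ge c(\rho b+\sqrt{b\lambda})$.

**6.3. The constant $1/\pi$.** Fix a small $\tau>0$. In this subsection, constants may depend on $\tau$. Put $N=\lfloor b/\tau\rfloor$ and $T=\lfloor\tau N\rfloor$. We may assume that $M\le N$. Apply Lemma 5.1 to the samples at the points $\tau k$, taking for $\nu$ the image of $\sigma(t)\,dt$ on $\Gamma$ under $t\mapsto e^{i\tau t}$.

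The support of $\nu$ meets $\mathbb T$ only at $e^{\pm i\tau}$, and does so at right angles. Moreover, $|(z+t)/2|^T\le e^{-T|z-t|^2/8}$ for $|z|=1$ and $|t|\le1$. Add to $G$ two arcs of length $C\sqrt{\lambda/b}$ centered at $e^{\pm i\tau}$. We then have
$$|R|\le Cb^2\epsilon\ \text{ on }\mathbb T\setminus G,\qquad \frac{|G|}{2\pi}\le\frac M{N-T}+C\sqrt{\lambda/b}.\tag{6.4}$$
Let $\widetilde G=\{\xi\in\mathbb R:e^{i\tau\xi}\in G\}$. In the upper half-plane, define
$$F_1(\xi)=\int_{-1}^1\frac{\sigma(t)\,dt}{1-e^{i\tau(t-\xi)}}-\sum_j\frac{w_j}{1-e^{i\tau(\xi_j-\xi)}},\qquad F_2=F_1+\frac{2\pi}\tau\sigma.$$
Also let
$$E_1=\mathbb R\setminus\big([-1,1]+(2\pi/\tau)\mathbb Z\big),\qquad E_2=(-1,1).$$
By the residue theorem, the boundary values of $F_l$ on $E_l$ equal $zR(z)$, where $z=e^{i\tau\xi}$. Hence $|F_l|\le Cb^2\epsilon$ on $E_l\setminus\widetilde G$ for $l=1,2$. Since $F_1$ is periodic and $|\sigma|\le C\sqrt b$ off $\widetilde G$, both functions are bounded by $Cb^2$ on $\mathbb R\setminus\widetilde G$.

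Let $\omega$ be harmonic measure at $\xi_*=i\tau^{-1/2}$. We use two classical facts, transferred conformally from the disk [5, Chs. 2–3]. An analytic function $F$ with positive real part belongs to $H^{1/2}$ and satisfies $\int|F|^{1/2}d\omega\le\sqrt2\,|F(\xi_*)|^{1/2}$. Every $F\in H^{1/2}$ satisfies $\log|F(\xi_*)|\le\int\log|F|\,d\omega$.

The integral in $F_1$ has real part less than $1/2$ and is $O(1)$ at $\xi_*$. The same is true of each function multiplying a weight $w_j$. Also $\operatorname{Re}\sigma>0$. Thus $F_l\in H^{1/2}$ and $\int|F_l|^{1/2}d\omega\le Cb\sqrt W$. Using concavity of the logarithm on $\widetilde G$ and the pointwise bounds elsewhere, we obtain
$$\log|F_l(\xi_*)|\le-\lambda\,\omega(E_l)+\omega(\widetilde G)\log(W/\epsilon)+C\log b.\tag{6.5}$$
The difference $F_2(\xi_*)-F_1(\xi_*)$ is a fixed nonzero number. For at least one $l$, the left side of (6.5) is therefore at least $-C$.

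The image of $\omega$ under $\xi\mapsto e^{i\tau\xi}$ is the harmonic measure of the disk at $e^{-\sqrt\tau}$. Its density with respect to normalized length is at most $\coth(\sqrt\tau/2)$. For small $\tau$, it follows that
$$\omega(E_1)\ge\frac12\ge\omega(E_2)=\frac2\pi\arctan\sqrt\tau.$$
Combining this with (6.4) and (6.5) gives
$$\coth\frac{\sqrt\tau}2\,\Big(\frac M{N-T}+C\sqrt{\lambda/b}\Big)\ge\rho\Big(\frac2\pi\arctan\sqrt\tau-\frac{C\log b}\lambda\Big).$$
By hypothesis, $\sqrt{\lambda/b}=o(\rho)$ and $\log b=o(\lambda)$. Therefore
$$\liminf\frac M{\rho b}\ge\frac{2(1-\tau)}{\pi\tau}\tanh\frac{\sqrt\tau}2\,\arctan\sqrt\tau.$$
The right side tends to $1/\pi$ as $\tau\to0$. This completes the proof of Theorem 6.1. □

**6.4. The Dirichlet kernel.** For odd $n$, consider one period of
$$\mathcal D_n(x)=\frac{\sin x}{n\sin(x/n)},\qquad 0\le x\le b=\pi n.$$
Its short approximation in [4, Sec. 5.1] uses both growing and decaying exponentials. We can now find the cost of excluding the growing ones.

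**Corollary 6.3.** *There are absolute constants $c,A'>0$ with the following property. For odd $n\ge3$ and $e^{-cn}\le\epsilon\le n^{-A'}$, the least number of non-growing exponentials, with unrestricted weights, that approximate $\mathcal D_n$ within $\epsilon$ on $[0,b]$ has order $\sqrt{n\lambda}$. Undamped exponentials attain this order.*

*Proof.* With $f(x)=\sin x/x$, we have
$$\mathcal D_n(x)=f(x)+f(b-x)+\frac{\sin x}b\,\phi(x/b),\qquad \phi(y)=\frac\pi{\sin\pi y}-\frac1y-\frac1{1-y}.$$
The function $\phi$ is analytic near $[0,1]$. By (6.3), applied in the variable $e^{iy}$, the last term needs only $C\lambda$ undamped exponentials. Theorem 6.1 now gives the upper bound.

Conversely, let $g$ be an approximation with $M$ non-growing terms. By symmetry, $g(b-x)$ also approximates $\mathcal D_n$, and its frequencies satisfy $\operatorname{Im}\xi_j\le0$. On $[0,b/2]$, the difference $\mathcal D_n-f$ needs only $C\lambda$ undamped terms, again by (6.3). Theorem 6.1 gives $M+C\lambda\ge c'\sqrt{n\lambda}$. The term $C\lambda$ is absorbed when $\lambda/n$ is small. □

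## 7. Conclusions

We have separated the contributions of complex weights and complex nodes to short exponential approximations. For $\epsilon\le N^{-3}$ and $m\lambda\le N$, complex weights alone reduce the worst-case number of terms from $N$ to the order of $\sqrt{Nm\lambda}$. Under the assumptions of Theorem 3.2, each reduction is matched by a proportional increase in the word length of the weights. To go below $\sqrt{Nm\lambda}$ in the worst case, nodes must be allowed on both sides of the unit circle.

We have not determined the leading constant when the square-root term matters. Nor have we described the transition, at lower accuracy, to the sampling bound of Remark 3.5.

## 8. Appendix

We prove Lemma 5.2. The argument combines second differences with the averaging used for the Marcinkiewicz integral [13, Ch. I].

**8.1. Second differences of a logarithm.** Let $v(t)=\log|1-ae^{it}|$, where $0<a\le1$. For $0<r\le\pi/4$ and $0<|t|\le\pi$, we claim that
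$$\frac1r\int_0^r|v(t+s)+v(t-s)-2v(t)|\,ds\le C\log\Big(1+\frac{r^2}{t^2}\Big).\tag{8.1}$$
For $|t|\ge2r$, this follows from $|v''(t)|\le1/(4\sin^2(t/2))$. For $|t|<2r$, the identity $|1-ae^{it}|^2=(1-a)^2+4a\sin^2(t/2)$ gives
$$|v(t\pm s)-v(t)|\le\bigg|\log\bigg|\frac{\sin((t\pm s)/2)}{\sin(t/2)}\bigg|\bigg|.$$
The mean of the right side over $0<s<r$ is at most $C+|\log(|t|/r)|$. This proves (8.1).

**8.2. A set of good points.** Put $\ell(x)=\log|R(e^{ix})|$, $u=\max\{\ell,0\}$ and $G=\{u>0\}$. Let $x_i$ be the arguments of the finite nonzero zeros and poles of $R$, counted with multiplicity. There are at most $2K$ of them. Up to a constant, $\ell$ is a sum of functions $\pm v_i(x-x_i)$ of the kind in (8.1).

The measure
$$\mu=\frac1{2K}\sum_i\delta_{x_i}+\frac1\beta\mathbf 1_G\,dx$$
has mass at most $2$. Let $E$ be the closed set of points $y$ such that $\mu\{x:|x-y|<t\}\le3t$ for every $t>0$. A compact subset of its complement can be covered, with overlap at most two, by arcs $I$ satisfying $|I|<\frac23\mu(I)$. The complement thus has measure at most $8/3$, and $|E|\ge\pi$.

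The set $G$ is open and $2/\beta>3$, so $G$ does not meet $E$. Put $d(x)=\operatorname{dist}(x,E)$. Comparison with a nearest point of $E$ gives
$$\mu\{x':|x'-x|<t\}\le9t\qquad\text{for }t\ge d(x)/2.\tag{8.2}$$

For $x\in G$, let $r(x)=18\beta d(x)\le d(x)/4$. By (8.2), the part of $G$ within distance $d(x)$ of $x$ has measure at most $r(x)/2$. For at least half of the values $s\in(0,r(x))$, therefore, neither $x+s$ nor $x-s$ lies in $G$. For those values,
$$2u(x)\le2\ell(x)-\ell(x+s)-\ell(x-s).$$
Averaging in $s$ and using (8.1), we obtain
$$u(x)\le C\sum_i\log\Big(1+\frac{r(x)^2}{|x-x_i|^2}\Big).\tag{8.3}$$

**8.3. Averaging over the good points.** We have
$$\int_E\int_G\frac{u(x)}{|x-y|^2}\,dx\,dy\le2\int_G\frac{u(x)}{d(x)}\,dx.\tag{8.4}$$
Insert (8.3) on the right and divide the terms into two groups.

If $|x-x_i|\le d(x)/2$, then $\frac23d(x_i)\le d(x)\le2d(x_i)$. For each $i$, these points contribute at most
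$$\frac C{d(x_i)}\int_{\mathbb R}\log\Big(1+\frac{(36\beta d(x_i))^2}{t^2}\Big)dt\le C\beta.$$
(There are no such points if $d(x_i)=0$.) The first group therefore contributes at most $CK\beta$.

For the remaining terms, (8.2) shows that at most $18Kt$ of the $x_i$ are at distance less than $t$ from $x$, whenever $t\ge d(x)/2$. Summing over dyadic distances gives
$$\sum_{|x-x_i|>d(x)/2}\frac1{|x-x_i|^2}\le\frac{CK}{d(x)}.$$
Since $\log(1+s)\le s$, the second group contributes at most $CK\beta^2|G|\le CK\beta$.

The left side of (8.4) is thus at most $CK\beta$. Since $|E|\ge\pi$, some $y\in E$ has the property stated in Lemma 5.2. □

## References

[1] A. Aggarwal and J. Alman. Optimal-degree polynomial approximations for exponentials and Gaussian kernel density estimation. arXiv:2205.06249, 2022.

[2] L. Aizenberg. *Carleman's Formulas in Complex Analysis*. Kluwer, 1993.

[3] G. Beylkin and L. Monzón. On generalized Gaussian quadratures for exponentials and their applications. *Appl. Comput. Harmon. Anal.*, 12:332–373, 2002.

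[4] G. Beylkin and L. Monzón. On approximation of functions by exponential sums. *Appl. Comput. Harmon. Anal.*, 19:17–48, 2005.

[5] P. L. Duren. *Theory of $H^p$ Spaces*. Academic Press, 1970.

[6] T. Erdélyi. Inequalities for exponential sums. arXiv:1602.02315, 2016.

[7] P. J. S. G. Ferreira and A. Kempf. Superoscillations: faster than the Nyquist rate. *IEEE Trans. Signal Process.*, 54:3732–3740, 2006.

[8] Z. Huang, Z. Ding, K. Wang, J. Kaye, X. Li, and L. Lin. Provably efficient long-time exponential decompositions of non-Markovian Gaussian baths. arXiv:2603.25708, 2026.

[9] H. J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. *Acta Math.*, 117:37–52, 1967.

[10] H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

[11] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5:663–717, 1994.

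[12] S. Sachdeva and N. K. Vishnoi. Faster algorithms via approximation theory. *Found. Trends Theor. Comput. Sci.*, 9:125–210, 2014.

[13] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[14] P. Turán. *On a New Method of Analysis and Its Applications*. Wiley, 1984.

[15] J. L. Walsh. *Interpolation and Approximation by Rational Functions in the Complex Domain*. American Mathematical Society, fifth edition, 1969.

[16] R. Zhang. Optimal extrapolation bounds for sparse Fourier sums. arXiv:2607.10501, 2026.
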